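# The cost curve of stochastic K-adaptability: possible shapes and distance from convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the K-adaptability approach to stochastic optimization, K second-stage policies are prepared in advance and the best feasible one is used once the scenario is known. For finitely many scenarios, we ask which shapes the optimal value can have as a function of the number $k$ of policies. If the first stage is free, every non-increasing sequence occurs. If the first stage is fixed and the number of scenarios is not prescribed, we prove that monotonicity and a classical family of three-term inequalities describe the possible sequences completely. For a fixed first stage, with costs and constraints affine in the uncertain parameters, we then determine how many extra policies are needed in the worst case to reach the convex envelope of the curve at $k$. With one parameter this number is $0$, $\Theta(\log^2 k)$ or $\Theta(k)$, according to whether the parameter enters the objective, the constraints or both. With two parameters in the objective only it is $\Theta(\sqrt k)$. In all other cases it is exactly $\lfloor (k+1)/3\rfloor$.

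**Key Words:** Stochastic programming, K-adaptability, Diminishing returns, Separators.

## 1 Introduction

Many planning problems under uncertainty allow only a few prepared responses, because each response has to be approved or rehearsed. The K-adaptability approach models this by selecting a menu of K policies before the scenario is revealed. Choosing K then means reading the *cost curve* $k\mapsto \mathrm{opt}(k)$, which gives the optimal expected cost with $k$ policies.

Donnini et al. (2026) introduced this model for two-stage stochastic programs with $\ell$ scenarios. They observe that the curve is non-increasing, and they bound $\mathrm{opt}(k)-\mathrm{opt}(\ell)$ under Lipschitz and feasibility assumptions. Their experiments show that even one point of the curve can be expensive to compute. It is therefore useful to know how the points constrain each other. If the last policy saved little, can the next one save a lot? How far can the curve be from convex, that is, from having diminishing returns?

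In this work we answer both questions. The second answer depends on the number of uncertain parameters and on where they enter the model.

**Contributions**

- For a fixed first stage and an unrestricted number of scenarios, we characterize the finite real sequences that begin a cost curve. This gives the best possible extrapolation from computed values.
- We show that with a free first stage every non-increasing sequence occurs, already for linear programs with one first-stage variable.
- For a fixed first stage and affine uncertainty, we determine the worst-case number of extra policies needed to reach the convex envelope, exactly or up to a constant factor (Table 1). The hardest case is that of one parameter in the constraints only, where the answer is $\Theta(\log^2k)$.

**Outline** Section 2 fixes the notation and Section 3 characterizes the cost curves. Section 4 states the results on convexity and proves the upper bounds. Section 5 gives matching lower bounds, one of which is proved in the Appendix. Section 6 concludes.

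### 1.1 Related Literature

Stochastic K-adaptability without a first stage was studied by Buchheim and Pruente (2019) and Malaguti et al. (2022). Rezaei et al. (2026) prove convergence rates in K, and Khir et al. (2026) evaluate a range of menu sizes for a parcel sorting problem. To our knowledge, the set of possible curves has not been studied. Albertson and Berman (1980) asked a similar question about the largest $k$-colourable subgraphs of a graph.

The inequalities in Theorem 1 come from the averaging argument used to analyse greedy algorithms (Nemhauser et al. 1978). Our contribution there is their sufficiency. Convexity for one parameter in the objective follows from a classical exchange argument on the line (Denardo et al. 1982, Aggarwal et al. 1994), and we include it only for completeness.

Reaching the convex envelope amounts to combining two solutions of a Lagrangian relaxation. For partial covering, Könemann et al. (2011) do this at the loss of a factor $4/3+\varepsilon$. Mestre (2008) shows that $4/3$ is optimal for black-box methods, and that the additive gap is unbounded for totally balanced matrices. The value $\lfloor(k+1)/3\rfloor$ is an exact form of this factor, and our example with rows and columns is a variant of Mestre's.

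Exchanging parts of two solutions along planar separators is a standard tool for approximation schemes (Mustafa and Ray 2010, Chaplick et al. 2018, Cohen-Addad et al. 2019). Coverage by halfspaces becomes APX-hard in dimension four (Badanidiyuru et al. 2012), which parallels our case of three parameters in the objective. The case of one parameter in the constraints is related to priority line cover (Chakrabarty et al. 2010). We are not aware of earlier proofs of the three asymptotic entries of Table 1.

## 2 Preliminaries

### 2.1 Problem Definitions

Let $S=\{1,\dots,\ell\}$ be a set of scenarios with probabilities $p_s>0$. Following Donnini et al. (2026), for $k\ge1$ we define

$$
\mathrm{opt}(k)=\min_{x\in X,\ A\subseteq Y,\ |A|\le k}\ f(x)+\sum_{s\in S}p_s\min\{g_s(y):y\in A\cap Y_s(x)\}.
$$

A minimum over the empty set is $\infty$. We assume that all minima are attained and that $\mathrm{opt}(\ell)$ is finite. Elements of $Y$ are *policies* and finite subsets of $Y$ are *menus*.

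An instance is *single-stage* if $x$ is fixed or absent. We then drop $x$ and $f$, and set $v_s(y)=g_s(y)$ if $y\in Y_s$ and $v_s(y)=\infty$ otherwise. With

$$
v_s(A)=\min_{y\in A}v_s(y),\qquad v(A)=\sum_{s\in S}p_sv_s(A),
$$

we have $\mathrm{opt}(k)=\min_{|A|\le k}v(A)$. We may assume that $Y$ is finite, by keeping only the policies of one optimal menu for each $k\le\ell$. In constructions we allow arbitrary positive weights $p_s$, since normalizing them only rescales the curve.

**Definition 1.** A single-stage instance is *affine with $n_\xi$ parameters* if the scenarios are points $\xi_s\in\mathbb R^{n_\xi}$ and, for every policy $y$,

- $g_s(y)=g(y,\xi_s)$ for an affine function $g(y,\cdot)$;
- $y\in Y_s$ if and only if $\xi_s$ lies in a polyhedron $\Xi(y)$.

It has *objective uncertainty only* if every $\Xi(y)$ is $\mathbb R^{n_\xi}$, and *constraint uncertainty only* if every $g(y,\cdot)$ is a constant $g(y)$.

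The dependence on $y$ is arbitrary. Identifying the policies with unit vectors turns any such instance into a binary linear one.

### 2.2 The Convexity Defect

**Definition 2.** The *defect* $\delta(k)$ is the least integer $e\ge0$ such that

$$
\mathrm{opt}(k+e)\le\frac{m-k}{m-i}\,\mathrm{opt}(i)+\frac{k-i}{m-i}\,\mathrm{opt}(m)\tag{1}
$$

for all $i<k<m$ with $\mathrm{opt}(i)<\infty$.

The finite part of the curve is convex if and only if $\delta\equiv0$. In general, $k+\delta(k)$ policies reach the lower convex envelope of the curve at $k$. The value of this envelope is the best cost of a random menu of expected size $k$. It is also the Lagrangian bound obtained by charging a price per policy.

## 3 Possible Cost Curves

We call a real sequence $c_1\ge\dots\ge c_N$ *admissible* if

$$
c_j\le c_i-\frac{j-i}{m}\,(c_i-c_m)\qquad\text{for all }1\le i<j<m\le N.\tag{2}
$$

Convexity is the same condition with denominator $m-i$. The triple $(1,k,\ell)$ gives the factor $(\ell-k+1)/\ell$ that appears in Theorem 1 of Donnini et al. (2026).

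**Theorem 1.** *A real sequence $c_1,\dots,c_N$ equals $\mathrm{opt}(1),\dots,\mathrm{opt}(N)$ for some single-stage instance if and only if it is admissible. The instance can be chosen with $N!$ equiprobable scenarios, and with uncertainty only in the constraints or only in the objective.*

*Proof.* Let $A$ and $B=\{b_1,\dots,b_m\}$ be optimal menus for $i$ and $m$, with repetitions allowed. Add to $A$ the policies $b_t$ for a uniformly random set of $j-i$ indices $t$. A fixed best policy of $B$ for scenario $s$ is added with probability $(j-i)/m$, and otherwise $s$ pays at most $v_s(A)$. Taking expectations gives (2).

Conversely, let $c$ be admissible. The scenarios are all vectors $s=(s_1,\dots,s_N)$ with $s_m\in\{1,\dots,m\}$. For $1\le t\le m\le N$ there is a policy $(m,t)$ of *level* $m$. It costs $c_m$ and is feasible exactly when $s_m=t$. The $k$ policies of level $k$ show that $\mathrm{opt}(k)\le c_k$.

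We prove by induction on $k\le N$ that $v(D)\ge c_k$ for every menu $D$ of size $k$. Let $m$ be the highest level in $D$, let $a$ be the number of its policies in $D$, and let $D'$ be the rest of $D$. No policy of $D$ is cheaper than $c_m$. If $a=m$, then $v(D)=c_m\ge c_k$. If $a<m$ and $D'=\emptyset$, then $v(D)=\infty$. Otherwise, since $s_m$ is independent of the other coordinates,

$$
v(D)=\frac am\,c_m+\Big(1-\frac am\Big)v(D')\ \ge\ \frac am\,c_m+\Big(1-\frac am\Big)c_{k-a}\ \ge\ c_k .
$$

The last step is (2) for the triple $(k-a,k,m)$ if $m>k$, and follows from monotonicity if $m\le k$.

Replacing infeasibility by a sufficiently large finite cost gives the same values with uncertainty only in the objective. □

**Example 1.** The sequence $(3,2,0)$ is admissible. Hence a third policy can save twice as much as the second, and by (2) it cannot save more than that.

**Corollary 1.** *Let $c_1,\dots,c_k$ be admissible and let $m>k\ge2$. Over all single-stage instances whose curve begins with $c_1,\dots,c_k$, the possible values of $\mathrm{opt}(m)$ form exactly the interval*

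$$
\Big[\max_{1\le i<j\le k}\Big\{c_i-\frac{m}{j-i}(c_i-c_j)\Big\},\ c_k\Big].
$$

*Proof.* Both bounds follow from Theorem 1. Given $c_m$ in the interval, use the construction above with the levels $1,\dots,k,m$ only. The induction for menus of size at most $k$ uses only inequalities that hold by assumption. Moreover $\mathrm{opt}(m)=c_m$, since no policy is cheaper than $c_m$. □

A two-stage curve is the pointwise minimum of the curves obtained by fixing $x$. This leaves no restriction other than monotonicity.

**Proposition 1.** *Every real sequence $c_1\ge\dots\ge c_\ell$ is the curve of a two-stage linear program with one continuous first-stage variable, $\ell$ equiprobable scenarios and uncertainty only in the objective.*

*Proof.* Let $R=\ell(c_1-c_\ell)$, $X=[c_\ell,c_1]$, $f(x)=x$, $g_s(y)=y_s$ and

$$
Y(x)=\{y\in[0,R]^\ell:\ y_s+y_t\ge\ell(c_s-x)\text{ for all }s<t\}.
$$

For $x=c_k$, take the $k$ vectors in $\{0,R\}^\ell$ whose zero sets are $\{1\},\dots,\{k-1\}$ and $\{k,\dots,\ell\}$. They are feasible, so $\mathrm{opt}(k)\le c_k$.

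If $k<\ell$, then in any solution two scenarios $s<t\le k+1$ share a policy $y$. The cost is therefore at least $x+(y_s+y_t)/\ell\ge c_s\ge c_k$. For $k=\ell$ the cost is at least $x\ge c_\ell$. □

In particular, the defect of two-stage instances cannot be bounded in terms of $k$ for any $k\ge2$. From now on all instances are single-stage.

## 4 Distance from Convexity

**Theorem 2.** *The maximum of $\delta(k)$ over affine single-stage instances with $n_\xi$ parameters is given by Table 1. The exact entries hold for all $k\ge1$, and the others as $k\to\infty$.*

Table 1: Worst-case defect.

| | Objective only | Constraints only | Both |
|---|---|---|---|
| $n_\xi=1$ | $0$ | $\Theta(\log^2k)$ | $\Theta(k)$ |
| $n_\xi=2$ | $\Theta(\sqrt k)$ | $\lfloor (k+1)/3\rfloor$ | $\lfloor (k+1)/3\rfloor$ |
| $n_\xi\ge3$ | $\lfloor (k+1)/3\rfloor$ | $\lfloor (k+1)/3\rfloor$ | $\lfloor (k+1)/3\rfloor$ |

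The upper bounds are Propositions 2–5 and the lower bounds are Propositions 6–8. A lower bound carries over to larger $n_\xi$ and to the last column.

### 4.1 The general bound and the convex case

**Proposition 2.** *Every single-stage instance satisfies $\delta(k)\le\lfloor(k+1)/3\rfloor$.*

*Proof.* Let $e=\lfloor(k+1)/3\rfloor$, $u=k-i$ and $w=m-k$. If $w\le e$, then (1) follows from monotonicity. Otherwise, by (2) with $j=k+e$, it suffices to show that $(u+e)/m\ge u/(u+w)$. This is equivalent to $u^2+eu+ew-uk\ge0$. Since $w\ge e+1$ and $k\le3e+1$, the left side is at least $(u-e)(u-e-1)\ge0$. □

**Proposition 3.** *For $n_\xi=1$ and objective uncertainty only, the curve is convex.*

*Proof.* Sort the scenarios by $\xi_s$ and let $w(a,b)=\min_y\sum_{a<s\le b}p_sg_s(y)$. Each policy of a menu is best on an interval. Hence $\mathrm{opt}(k)$ is the minimum of $\sum_tw(a_{t-1},a_t)$ over all $0=a_0\le\dots\le a_k=\ell$.

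For $a\le b\le c\le d$, let $y$ and $y'$ attain $w(a,d)$ and $w(b,c)$, with $y'=y$ if $b=c$. If $b<c$, the affine function $g(y',\cdot)-g(y,\cdot)$ is non-positive at some scenario of $(b,c]$. So in either case it is non-positive on all of $(a,b]$ or on all of $(c,d]$. Using $y'$ on that side gives $w(a,c)+w(b,d)\le w(a,d)+w(b,c)$.

Now let $(a_t)$ and $(b_t)$ be optimal for $k-1$ and $k+1$. The least $t\ge1$ with $b_{t+1}\le a_t$ satisfies $a_{t-1}\le b_t\le b_{t+1}\le a_t$. The sequences $(a_0,\dots,a_{t-1},b_{t+1},\dots,b_{k+1})$ and $(b_0,\dots,b_t,a_t,\dots,a_{k-1})$ have $k$ parts each. Thus $2\,\mathrm{opt}(k)\le \mathrm{opt}(k-1)+\mathrm{opt}(k+1)$. □

### 4.2 Combining two menus

For $Z\subseteq V\subseteq Y$, let $V_s(Z)=\{y\in V:v_s(y)<v_s(Z)\}$ be the set of policies that beat $Z$ in scenario $s$.

**Definition 3.** The set $Z$ *shields* $U\subseteq V$ on $T\subseteq S$ if, for every $s\in T$, the set $V_s(Z)$ is contained in $U$ or disjoint from $U$. The *width* $\mathrm{wd}(V,T)$ is the least $\tau$ such that, for some ordering of $V$, every prefix is shielded on $T$ by a set of at most $\tau$ policies of $V$.

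A non-decreasing integer-valued function $\tau$ is a *width bound* for an instance if $\mathrm{wd}(V,S)\le\tau(|V|)$ for all $V\subseteq Y$. For fixed $i$ with $\mathrm{opt}(i)<\infty$, we write $\rho(m)=(\mathrm{opt}(i)-\mathrm{opt}(m))/(m-i)$.

**Lemma 1.** *If $\tau$ is a width bound and $i<j\le m\le|Y|$, then*

$$
\mathrm{opt}(i)-\mathrm{opt}(j)\ge\big(j-i-2\tau(2m)\big)\rho(m).
$$

*Proof.* We may assume that $u=j-i-2\tau(2m)$ is positive. Let $A$ and $B$ be optimal menus with exactly $i$ and $m$ policies, and order $V=A\cup B$ as in Definition 3. Fix a best policy $y(s)\in V$ for each scenario. For $U\subseteq V$ define

$$
\chi(U)=|B\cap U|-|A\cap U|,\qquad \Gamma(U)=\sum_{s:\,y(s)\in U}p_s\big(v_s(A)-v_s(B)\big).
$$

Along the prefixes, $\chi$ moves from $0$ to $m-i$ in steps of size at most one. So the ordering splits into $m-i$ consecutive blocks with $\chi=1$ each. Arrange the blocks in a cycle. Since $\Gamma$ is additive and $\Gamma(V)=(m-i)\rho(m)$, some union $U$ of $u$ cyclically consecutive blocks has $\Gamma(U)\ge u\rho(m)$.

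Either $U$ or its complement is a difference of two prefixes. Hence $U$ is shielded by the union $Z$ of their two shielding sets, and $|Z|\le2\tau(2m)$. The menu

$$
D=(A\setminus U)\cup(B\cap U)\cup Z
$$

has at most $i+u+2\tau(2m)=j$ policies.

If $y(s)\in U$, then $v_s(D)\le v_s(B)$. Indeed, this is clear if $v_s(Z)\le v_s(B)$. Otherwise both $y(s)$ and a best policy of $B$ lie in $V_s(Z)$, so the latter belongs to $B\cap U$. In the same way $v_s(D)\le v_s(A)$ if $y(s)\notin U$. Therefore $v(D)\le v(A)-\Gamma(U)$. □

Since $m$ may be much larger than $k$ in (1), we apply the lemma repeatedly.

**Lemma 2.** *Let $\tau(n)=C\lceil\sqrt n\rceil$ or $\tau(n)=C\lceil\log^2(n+1)\rceil$ for an integer $C\ge1$. If $\tau$ is a width bound, then $\delta(k)=O(\tau(k))$, with a constant depending only on $C$.*

*Proof.* Let $\eta=C'\tau(k)/k$ for a sufficiently large constant $C'$, and let $e=2\tau(8k)+\lceil2\eta k\rceil$. By Proposition 2 we may assume that $k$ is so large that $\eta\le1/2$ and $e\le k$. If $k+e\ge\min\{m,|Y|\}$, then (1) is trivial. Replacing $m$ by $\min\{m,|Y|\}$ does not increase its right side, so we may assume $k+e<m\le|Y|$.

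Put $m_0=m$, and $m_{t+1}=\lceil m_t/2\rceil$ as long as $m_t>4k$. The last term $m^*$ satisfies $k+e<m^*\le4k$. Since $m_{t+1}-i\ge m_t/4$, Lemma 1 gives

$$
\rho(m_{t+1})\ge\Big(1-\frac{8\tau(2m_t)}{m_t}\Big)\rho(m_t).
$$

Read backwards, the terms $m_t>4k$ grow geometrically. So $\sum_t8\tau(2m_t)/m_t\le\eta$ for either form of $\tau$, and $\rho(m^*)\ge(1-\eta)\rho(m)$. One more application of Lemma 1 yields

$$
\mathrm{opt}(i)-\mathrm{opt}(k+e)\ge(k-i+2\eta k)(1-\eta)\rho(m)\ge(k-i)\rho(m),
$$

which is (1). □

Widths will be estimated by the following recursion.

**Lemma 3.** *Let $V^1,V^2$ be disjoint subsets of $V$, let $T=T^1\cup T^2$ and let $Z\subseteq V$. If $V_s(Z)\subseteq V^a$ for all $s\in T^a$ and $a=1,2$, then $\mathrm{wd}(V,T)\le|Z|+\max_a\mathrm{wd}(V^a,T^a)$.*

*Proof.* List $V^1$ and then $V^2$ in optimal orderings, followed by the rest of $V$. For a prefix ending in $V^a$, take $Z$ together with the shielding set of the corresponding prefix of $V^a$. This shields the prefix on $T^a$. For any other scenario, $V_s(Z)$ lies in the other part, which is entirely inside or outside the prefix. All remaining prefixes are shielded by $Z$. □

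### 4.3 Two parameters in the objective

**Proposition 4.** *For $n_\xi=2$ and objective uncertainty only, $\delta(k)=O(\sqrt k)$.*

*Proof.* Identify each policy with the coefficient vector of $g(y,\cdot)$ in $\mathbb R^3$. The cost of serving a group of scenarios is linear in this vector. So we may delete all policies that are not vertices of $\mathrm{conv}(Y)$ without changing the curve.

Every $V\subseteq Y$ is now the vertex set of a polytope of dimension at most three, whose graph is planar. Let $n=|V|$. By Lipton and Tarjan (1979), $V$ has a partition $Z,V^1,V^2$ with $|Z|\le\sqrt{8n}$, $|V^a|\le2n/3$ and no edge between $V^1$ and $V^2$.

A non-empty set $V_s(Z)$ induces a connected subgraph. Indeed, each of its vertices has a path of non-increasing cost to the optimal face, and the graph of that face is connected. The set also avoids $Z$, so it lies in $V^1$ or in $V^2$. Lemma 3 and induction give width $O(\sqrt n)$, and Lemma 2 applies. □

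### 4.4 One parameter in the constraints

Let $n_\xi=1$ with constraint uncertainty only, and fix a set $V$ of $n$ policies. Sort the scenarios and identify consecutive ones that have the same feasible policies in $V$. This leaves scenarios $1,\dots,N$ with $N\le2n+1$, and each policy is feasible on an interval $I(y)$ of them. In this subsection all intervals consist of integers. At integers outside $[1,N]$ no policy is feasible.

We call $L_Z(y)=\{s:v_s(y)<v_s(Z)\}$ the *live set* of $y$. It is contained in $I(y)$ and shrinks as $Z$ grows. Every point may be crossed by many intervals, but bisection finds a point at which few policies suffice to separate the live sets.

**Lemma 4.** *Let $W\subseteq V$ and $p\le q$, and suppose that no $I(y)$ with $y\in W$ contains $[p,q]$. Then there are $r\in[p,q]$ and $Z\subseteq W$ with $|Z|=O(\log(q-p+2))$ such that each $L_Z(y)$ with $y\in W$ lies entirely to the left or entirely to the right of $r$.*

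*Proof.* Starting from $Z=\emptyset$, we shrink $[p,q]$ and maintain the following invariant: if $y\in W$ and $I(y)\supseteq[p,q]$, then $L_Z(y)$ lies entirely to the left of $p$ or entirely to the right of $q$. Initially there is no such $y$.

If $q-p\ge2$, let $t=\lfloor(p+q)/2\rfloor$ and add two policies to $Z$:

- a cheapest $y^-\in W$ whose interval contains $[p,t]$ but not $q$;
- a cheapest $y^+\in W$ whose interval contains $[t,q]$ but not $p$.

A policy that does not exist is skipped and given cost $\infty$. If $g(y^-)\le g(y^+)$, we continue with $[t,q]$. To check the invariant, let $y\in W$ with $I(y)\supseteq[t,q]$. If $p\in I(y)$, the old invariant applies. Otherwise $g(y)\ge g(y^+)\ge g(y^-)$, so $y$ is not live anywhere in $[p,q]$. As $I(y)$ lies to the right of $p$, the live set lies to the right of $q$. If $g(y^-)>g(y^+)$, we continue symmetrically with $[p,t]$.

Once $q-p\le1$, add a cheapest policy of $W$ that is feasible at $p$, if there is one, and take $r=p$. Then no policy of $W$ is live at $r$. An interval that does not contain $[p,q]$ has no points on both sides of $r$, and the invariant covers the other intervals. □

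**Proposition 5.** *For $n_\xi=1$ and constraint uncertainty only, $\delta(k)=O(\log^2k)$.*

*Proof.* Let $N\ge2$ and $b=\lceil N/5\rceil$. Let $y_0$ be a cheapest policy of $V$ with $|I(y_0)|\ge b$, let $[p,q]\subseteq I(y_0)$ consist of $b$ scenarios, and let $W=\{y\in V:g(y)<g(y_0)\}$. If there is no such policy, take $W=V$ and $[p,q]=[1,b]$. In both cases every interval of $W$ has fewer than $b$ points.

Let $p'\le p$ be the largest integer such that no interval of $W$ contains $[p',p]$, and define $q'\ge q$ symmetrically. Then $[p',q']$ has at most $3b-2$ points. Put into $Z$, where they exist:

- the policy $y_0$;
- a policy of $W$ feasible on $[p'+1,p]$, and one feasible on $[q,q'-1]$;
- a cheapest policy of $V$ feasible at $p'$, and one at $q'$.

Now no policy outside $W$ is live in $[p',q']$.

Apply Lemma 4 to $[p',p]$ and to $[q,q']$, obtaining points $r$ and $r'$, and add both resulting sets to $Z$. Let $T^1=[r,r']\cap[1,N]$ and $T^2=[1,N]\setminus T^1$. Every live set is contained in $T^1$ or in $T^2$, and we split $V$ into $V^1$ and $V^2$ accordingly. Moreover,

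$$
|Z|=O(\log N),\qquad |T^1|\le3b-2\le\tfrac45N,\qquad |T^2|\le N-b\le\tfrac45N.
$$

Intervals remain intervals when restricted to $T^1$ or $T^2$ with the induced order. For one scenario the width is at most $1$. Lemma 3 and induction on $N$ therefore give width $O(\log^2N)$, and Lemma 2 applies. □

## 5 Lower Bounds

Write $\Phi(D)=|D|+v(D)$. Let $A$ and $B$ be menus with $|A|<k\le k+e<|B|$. Then

$$
\Phi(D)>\max\{\Phi(A),\Phi(B)\}+e\ \text{ for all }D\text{ with }|D|=k+e\quad\Longrightarrow\quad\delta(k)>e.\tag{3}
$$

Indeed, for $i=|A|$ and $m=|B|$, the right side of (1) is at most $\max\{\Phi(A),\Phi(B)\}-k$, while $\mathrm{opt}(k+e)$ exceeds this value.

### 5.1 Instances from graphs

Let $G$ be a graph on $Y$ without isolated vertices. We say that $g$ and $\Xi$ *represent* $G$ if, for every edge $yy'$, the functions $g(y,\cdot)$ and $g(y',\cdot)$ are different and there is an interior point of $\Xi(y)\cap\Xi(y')$ at which they agree and every other policy is infeasible or strictly more expensive.

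**Lemma 5.** *Let $G$ be represented, and let $\gamma:Y\to\mathbb R_{\ge0}$ and $M>0$. Then there are weighted scenarios such that $v(D)-v(Y)=\sum_{y\notin D}\gamma(y)$ if $D$ is a vertex cover of $G$, and $v(D)-v(Y)\ge M$ otherwise.*

*Proof.* Take the point of each edge as a scenario of sufficiently large weight. It contributes $0$ to $v(D)-v(Y)$ if the edge is covered, and at least $M$ otherwise.

For each $y$ with $\gamma(y)>0$, choose an edge $yy'$. Close to its point there is a point at which $y$ is the unique best policy and $y'$ is second best. Add it as a scenario, weighted so that the cost difference is $\gamma(y)$. A vertex cover without $y$ contains $y'$, so it pays exactly this difference. □

**Proposition 6.** *The value $\delta(k)=\lfloor(k+1)/3\rfloor$ is attained for $n_\xi=2$ with constraint uncertainty only, and for $n_\xi=3$ with objective uncertainty only.*

*Proof.* We may assume $e=\lfloor(k+1)/3\rfloor\ge1$. Let $i=k-e$ and $m=k+e$. It suffices to obtain, up to an additive constant,

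$$
\mathrm{opt}(j)=1-\frac{j-i}{m}\quad(i\le j<m),\qquad \mathrm{opt}(m)=0.
$$

The right side of (1) is then $1/2$, while $\mathrm{opt}(k+e-1)=1-\frac{2e-1}{k+e}>\frac12$ because $k\ge3e-1$.

For $n_\xi=2$, take the points of an $i\times m$ grid as equiprobable scenarios. Each of the $i$ rows is the feasible region of a policy of cost $1$, and each of the $m$ columns that of a policy of cost $0$. A feasible menu contains all rows or all columns, which gives the required values.

For $n_\xi=3$, let $Y=\{1,\dots,i+m\}$ and $g(y,\xi)=y^4+\xi_3y^3+\xi_2y^2+\xi_1y$. For any $a\ne b$, some $\xi$ makes this polynomial equal to $(y-a)^2(y-b)^2$ up to a constant. Hence the complete bipartite graph $K_{i,m}$ is represented. Apply Lemma 5 with large $M$, with $\gamma=0$ on the side of size $i$ and $\gamma=1/m$ on the other side. □

**Proposition 7.** *The worst-case defect is $\Omega(\sqrt k)$ for $n_\xi=2$ with objective uncertainty only, and $\Omega(k)$ for $n_\xi=1$ with both kinds of uncertainty.*

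*Proof.* Let $H$ be a connected graph with $n$ vertices, at least $3n/2$ edges and maximum degree at most $4$. Let $G$ arise by subdividing each edge once. It is bipartite with sides $A=V(H)$ and $B=E(H)$. Suppose that $G$ is represented, and apply Lemma 5 with $\gamma(y)=1-\deg(y)/4$ and large $M$.

For a vertex cover $D$, the number of edges with both ends in $D$ is $|E(G)|-\sum_{y\notin D}\deg(y)$. These are exactly the edges leaving the symmetric difference $U=D\triangle A$. Hence

$$
\Phi(D)=\Phi(A)+\tfrac14\,\mathrm{cut}_G(U),\qquad\Phi(A)=\Phi(B).
$$

Suppose that $1.1n\le k\le1.2n$ and $|D|=k+e$ with $0\le e\le0.1n$. Then $U$ and its complement $D\triangle B$ have at least $0.1n$ elements each. We have $|U|\le5|U\cap A|+\mathrm{cut}_G(U)$, and likewise for the complement. So either $\mathrm{cut}_G(U)\ge n/20$, or both $U\cap A$ and $A\setminus U$ have at least $n/100$ elements. Also $\mathrm{cut}_G(U)\ge\mathrm{cut}_H(U\cap A)$. By (3), it remains to find represented graphs for which such balanced cuts of $H$ have size $\Omega(\sqrt n)$ and $\Omega(n)$, respectively. In both families below a suitable $n$ exists for every large $k$.

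*Two parameters.* Let $H$ be a square grid. Any set of $t\le n/2$ of its vertices is left by at least $\sqrt t$ edges (Bollobás and Leader 1991). Place its vertices in the plane with spacing $2$ and the subdivision vertices at the midpoints. Let $g(y,\xi)=\|y\|^2-2\xi^\top y$, which ranks policies by their distance from $\xi$. The midpoint of each edge of $G$ shows that $G$ is represented.

*One parameter.* For every large even $n$ there is a Hamiltonian cubic graph $H$ in which any set of $t\le n/2$ vertices is left by $\Omega(t)$ edges. Indeed, almost all cubic graphs have both properties (Bollobás 1988, Robinson and Wormald 1992). Number the subdivided Hamilton cycle $1,\dots,2n$ and delete the edge $\{2n,1\}$ from $G$. The formula for $\Phi$ holds for the new graph, and each cut decreases by at most one.

Let $\varphi$ be the piecewise linear interpolation of $\xi^2$ at the integers. Policy $t\in\{1,\dots,2n\}$ is feasible on $[t-\frac54,t+\frac14]$, and its cost agrees with $\varphi$ on $[t-1,t]$. Every other vertex of $G$ has two neighbours $t<t'$, and these pairs are disjoint. Its policy is feasible on $[t-\frac34,t'-\frac14]$, and its cost agrees with $\varphi$ at $t-\frac12$ and $t'-\frac12$. By convexity this cost is strictly above $\varphi$ between the two points. Thus the point $\xi=t$ represents the edge $\{t,t+1\}$, and $\xi=t-\frac12$ represents the third edge at $t$, if there is one. □

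### 5.2 One parameter in the constraints

**Proposition 8.** *For $n_\xi=1$ and constraint uncertainty only, the worst-case defect is $\Omega(\log^2k)$.*

The proof is given in the Appendix. It uses an instance with a red and a blue menu. A tree of nested intervals forces every good menu of a certain size to switch between the two menus $\Omega(\log k)$ times. Layers of overlapping intervals make each switch cost $\Omega(\log k)$ policies. This completes the proof of Theorem 2.

## 6 Conclusions

With a fixed first stage, monotonicity and (2) are the only restrictions that hold for all cost curves. With a free first stage, monotonicity is the only one. A flat stretch of a two-stage curve is therefore no certificate that K is large enough. In the affine single-stage case, Table 1 shows how many extra policies make up for the failure of diminishing returns.

We have not characterized the single-stage curves that are possible for a prescribed number of scenarios. Our lower bounds also use very uneven weights and costs, and it would be interesting to know the defect for well-scaled data.

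## A Proof of Proposition 8

Let $h$ be a large integer. All implicit constants below are absolute.

### A.1 The construction

We first build a word whose symbols are coloured red or blue. Each symbol is a *blank* or an *anchor* of a *span*. A span has a colour and 24 anchors of that colour, which form a left block and a right block of 12 anchors each. Later insertions may separate the anchors of a block. The *range* of a span extends from its first to its last anchor.

**The tree.** Take a complete binary tree with $2^h-1$ nodes and give each node $h$ blue spans. The word of a node consists of

1. the left blocks of its spans;
2. the words of its two children, if it has children;
3. the right blocks of its spans, in reverse order.

We start from the word of the root and call its symbols *tree anchors*. The tree spans are regarded as created in the order of their left blocks.

**The layers.** To *wrap* some consecutive symbols means to create a new span and insert its two blocks immediately before and after them. Perform the following round $h$ times.

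1. Insert as few blanks as possible so that the colours alternate and the word starts and ends with blue. Call the symbols now present *old*.
2. Wrap each old blue symbol in a red span.
3. Wrap each old red symbol, together with its two current neighbours, in a blue span.

The neighbours in step 3 are the last anchor of one new red span and the first anchor of the next. The spans of a round, in the order of their old symbols, form a *chain* with alternating colours. The construction has the following property.

> **(W)** The range of a span contains at most three anchors of older spans. They lie between its two blocks and have the opposite colour.

Finally, insert blanks once more so that the colours alternate, and number the symbols $1,\dots,P$. Each round multiplies the length by at most a constant, so $P\le2^{Ch}$ for a constant $C$.

**The instance.** Let $M\ge P$ be large. There are two kinds of policies.

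- For $t=1,\dots,P$, the *link* $t$ is feasible on $[t-\frac12,t+\frac12]$ and costs $t$. Its colour is opposite to that of symbol $t$.
- Each span is a policy that is feasible on its range. The $a$-th youngest span costs $M^{2a}$.

There are also two kinds of scenarios.

- For $1\le t<P$, the point $t+\frac12$ has weight $\gamma_t$, where $\gamma_t=\frac12-\frac1{24}$ if symbol $t$ is an anchor and $\gamma_t=\frac12$ otherwise.
- If symbol $t$ is an anchor of the $a$-th youngest span, the point $t$ has weight $M^{-2a-1}$.

Let $A$ be the menu of all red policies and $B$ the menu of all blue policies.

### A.2 The cost of a menu

Call a menu $D$ *proper* if

- it contains at least one of any two consecutive links; and
- for every anchor $t$, it contains link $t$, the span of $t$, or a younger span whose range contains $t$.

Both $A$ and $B$ are proper. An improper menu has $v(D)\ge M$. For a proper menu, the integer scenarios contribute at most $P/M\le1$ in total. The scenario $t+\frac12$ contributes $\gamma_tt$, plus $\gamma_t$ if link $t$ is absent.

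Fix a proper menu $D$. The *state* of a policy is its own colour if it belongs to $D$, and the other colour if not. The state of symbol $t$ is the state of link $t$. An anchor is *exposed* if its link is absent, that is, if its state equals its colour. Let

- $N$ be the number of state changes along the word, which is the number of pairs of consecutive links in $D$;
- $F_1$ be the number of non-exposed anchors of spans in $D$;
- $F_0$ be the number of exposed anchors of spans not in $D$.

The $F=F_0+F_1$ anchors counted here are those whose state differs from the state of their span. We call them *faulty*.

Suppose that $n_0$ links are absent, $n_1$ spans are present and $n_2$ anchors are exposed. Up to a term independent of $D$ and $M$, we have $\Phi(D)=-n_0/2+n_1-n_2/24+O(1)$. Moreover $N=P-2n_0+O(1)$ and $24n_1-n_2=F_1-F_0$. Therefore

$$
\Phi(D)=\Phi_0+E+O(1),\qquad E:=\frac N4+\frac{F_1-F_0}{24},\tag{4}
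$$

where $\Phi_0$ depends on neither $D$ nor $M$. For $D=A$ and $D=B$ we have $E=0$.

**Claim 1.** *$E\ge0$ and $N+F=O(E)$.*

*Proof.* For each anchor $z$ counted by $F_0$, choose a younger span $r(z)\in D$ whose range contains $z$.

If one block of $r(z)$ has no exposed anchor, then $r(z)$ contributes at least 12 to $F_1$. By (W), there are at most $F_1/4$ anchors $z$ of this kind.

Otherwise, $r(z)$ has an exposed anchor on each side of $z$. By (W), these have the state opposite to that of $z$. So the maximal run of equal states containing $z$ lies strictly inside the range of $r(z)$. Consider all anchors of this second kind in one run, and the youngest of their spans $r(z)$. Its range contains all of them, and all belong to older spans. By (W) there are at most three. At most $N$ runs arise in this way.

Hence $F_0\le F_1/4+3N$, and so $E\ge N/8+F_1/32$. These two inequalities give the claim. □

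**Claim 2.** *The total number $R$ of state changes along the $h$ chains is $O(E)$.*

*Proof.* At most $2F$ of these changes involve a span with a faulty anchor. Consider any other change, between a red span and a blue span. One block of the blue span was inserted between two then adjacent anchors of the red span. Give all symbols their final states and replay the construction. This insertion increases the number of state changes along the word by two, and no insertion decreases it. Hence $R\le2F+N/2$. □

### A.3 The size of a menu

**Claim 3.** *There is an integer $\beta$, which is a signed sum of $O(E/h+1)$ powers of two, such that*

$$
|D|-|A|=h\beta+O(hE+h).
$$

*Proof.* The *cell* of a tree anchor $z$ is the range of the red span that wraps it in the first round. Cells are pairwise disjoint. In each round $z$ is wrapped by a red span, all of whose anchors lie in the cell of $z$.

Call $z$ *clean* if its cell has constant state and contains no faulty anchor. At most $N+F$ tree anchors are not clean. A clean anchor has the same state as its own span and as each of its $h$ wrapping spans.

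A *break* is a pair of clean tree anchors with different states and no clean tree anchor between them. A break forces a state change in each of the $h$ chains, and different breaks force different changes. So there are at most $R/h$ breaks.

Call a tree node *good* if one of its spans has only clean anchors. Choose such a span as its representative and give the node the state of that span. At most $(N+F)/h$ nodes are not good, and we give them the state red.

Consider a tree edge between two good nodes of different states. If it leads to a left child, there is a break between the left blocks of the two representatives. If it leads to a right child, there is a break between their right blocks. These stretches of the word are disjoint for different edges. Hence the number of tree edges whose ends have different states is at most

$$
R/h+3(N+F)/h=O(E/h).
$$

Let $\beta$ be the number of nodes in state blue. It is a signed sum of the sizes of the subtrees below these edges, and possibly of the whole tree. Each size has the form $2^j-1$, so $\beta$ has the stated form.

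If all anchors of a node are clean and there is no break within its left blocks, then all its spans have the state of the node. This fails for $O(E)$ nodes. So $D$ contains $h\beta+O(hE)$ tree spans.

Finally, $|D|-|A|$ is the number of blue policies in state blue minus the number of red policies in state blue. Colours alternate along each chain and along the links, so there each maximal run of state blue contributes $-1$, $0$ or $1$. The number of such runs is at most $R+N+h+1=O(E+h)$. □

### A.4 Completing the proof

We finish with a digit argument of the kind used for isoperimetry in trees (see Bharadwaj and Chandran 2009). Let

$$
T=\sum_{0\le j<\lfloor h/2\rfloor}4^j .
$$

Its binary expansion has $\lfloor h/2\rfloor$ maximal blocks of ones. Adding or subtracting a power of two increases the number of such blocks by at most one, as long as the result is non-negative. Taking the positive terms first, we see that any signed sum of powers of two equal to $T$ has at least $\lfloor h/2\rfloor$ terms.

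Let $D$ be proper with $|D|=|A|+hT$. By Claim 3, $|T-\beta|=O(E+1)$. If $E\le h^2$, it follows that $T$ is a signed sum of $O(E/h+\log h)$ powers of two. Hence in every case $E\ge2\varepsilon h^2$, for an absolute constant $\varepsilon>0$ and all large $h$.

Put $e=\lfloor\varepsilon h^2\rfloor$ and $k_0=|A|+hT-e$. Since $2^{h-3}\le T\le2^h/3$ and $|B|-|A|\ge h(2^h-1)-h-1$, we have $|A|<k_0\le k_0+e<|B|$. The hypothesis of (3) holds for proper menus by (4), and for improper menus once $M$ is large enough. Thus $\delta(k_0)>e$, where $k_0\le2P\le2^{Ch+1}$.

Given any large $k$, choose $h=\lfloor(\log_2k-1)/C\rfloor$, so that $k_0\le k$. Add $k-k_0$ distinct scenarios to the right of all feasible regions, each with its own policy of cost zero that is feasible only there. Every feasible menu contains these policies, so the curve shifts by $k-k_0$. The new instance has $\delta(k)>e=\Omega(\log^2k)$. □
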